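\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Removing Implicit Endogeneity from Synthetic Controls under a Mixture Model: Joint Moments and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

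\begin{document}
\maketitle

\begin{abstract}
With a fixed number of donors, least-squares synthetic controls are biased because donor outcomes measure the latent factors with error. Kato and Ohda proposed to escape this problem by assuming that the treated unit's distribution is a mixture of the donors' distributions. We determine what this assumption delivers when common factors move the distributions and each unit is observed once per period. In our model, donor shocks are independent across units and have time-invariant laws, the treated outcome is an average of $n$ draws from the mixture, and no donor outside the mixture has a factor of its own. The bias can then be removed without instruments, rank conditions, non-Gaussianity or known error variances. Suppose that $n=1$ or that the shocks have zero skewness. Under moment, weak-dependence and extrapolation conditions, the minimax mean squared error for the average effect is of order $\min\{1,(n^2/T_0)^{1/4}\}+1/T_1$, where $T_0$ and $T_1$ count the periods before and after treatment. Matching joint moments up to order four attains this rate. Marginal distributions do not suffice, nor do joint moments up to order three. When every outcome is a single draw, the bias is of order $T_0^{-1/2}$ at each fixed design. When outcomes are bounded, the bias can be removed for every fixed $n$, whatever the skewness.
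\end{abstract}

\section{Introduction}
Synthetic control methods \citep[SCMs,][]{AG03,ADH10} predict the untreated outcome of one treated unit by a weighted average of untreated units, called donors. The usual justification is a linear factor model in which some weights reproduce the treated unit's loadings. When the number of donors $J$ is fixed and outcomes are noisy, least squares does not find those weights, however long the pre-treatment period is \citep{FP21}. The effect estimate is then biased if the factors shift at the treatment date.

\citet{KO23} interpret this bias as a measurement error problem, which they call \emph{implicit endogeneity}. They propose to assume that the treated unit's outcome distribution is a mixture of the donors' distributions, and they estimate the weights by matching time averages of powers of the outcomes. Their consistency proof equates the limit of a time average with a moment at a single date, so it applies to distributions that stay put. It leaves open the case that causes the bias. When factors move the distributions, two donors can have the same time-averaged distribution and still respond differently to the factors.

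Does the mixture assumption remove implicit endogeneity in that case? There is reason for doubt. In a linear errors-in-variables model with Gaussian latent variables, no estimator is consistent \citep{Rei50}. The known remedies need extra information, such as instruments or non-Gaussian factors.

We show that the answer is yes, provided that donor shocks are independent across units with time-invariant laws, and that no donor outside the mixture has a factor of its own. No instrument, rank condition or non-Gaussianity is needed. We allow each outcome to be an average over individuals, as in the fine-grained model of \citet{Shi22}, and impose the mixture on the $n$ individuals of the treated unit. The case in which every outcome is a single draw is the mixture model of \citet{KO23}. The limit $n\to\infty$ is an ordinary linear factor model.

Under these conditions and the sampling conditions of Section~\ref{sec:assumptions}, our contributions are the following.
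\begin{itemize}
\item If $n=1$ or the shocks have zero skewness, matching \emph{joint} moments up to order four gives a worst-case bias of order $\min\{1,(n^2/T_0)^{1/8}\}$. The resulting mean squared error is minimax optimal in $n$, $T_0$ and $T_1$. Thus the bias can be removed uniformly exactly when $T_0/n^2\to\infty$ (Theorem~\ref{thm:main}).
\item With single draws, the bias is of order $T_0^{-1/2}$ at every fixed design, even if the weights are not unique. With enough moments, light tails and a support condition, the whole counterfactual distribution is balanced at that rate (Theorem~\ref{thm:fixed}).
\item With bounded outcomes, the bias can be removed uniformly for every fixed $n$, with no restriction on skewness (Theorem~\ref{thm:bounded}).
\item Marginal distributions and third-order moments are insufficient. Identification also fails if the mixture is weakened to a restriction on means, if shock variances can move, or if excluded donors can have their own factors (Proposition~\ref{prop:nec}).
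\end{itemize}

Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:endog} explains the source of identification. Section~\ref{sec:method} gives the estimator and the main results. Section~\ref{sec:discussion} examines the assumptions. Proofs are in the appendices.

\medskip\noindent\textbf{Related work.}
Table~\ref{tab:compare} lists the closest results. \citet{Fer21} obtains asymptotic unbiasedness when $J$ grows and the weights can be spread over many donors. For fixed $J$, \citet{Shi21} and \citet{Fry24} use other units as instruments, which must be relevant for the factors. \citet{Spr26} builds intervals that allow for a bounded bias instead of removing it. The distributional methods of \citet{Gun23} and \citet{RB26} use several observations per unit and date, whereas we have one.

Using higher moments against measurement error goes back to \citet{Gea42}. For regressions with independent errors in all variables, \citet{BM21} shows that identification fails exactly when a Gaussian component can be moved between the regressors and the errors. Our result shows that the mixture structure eliminates this obstruction. The mechanism is related to identification from repeated measurements \citep{Kot67} and from heteroskedasticity \citep{Lew12}. Here, however, a single measurement is repeated and we do not know which one. Our moment functions use the standard unbiased correction of polynomials for additive noise \citep{Ste89}. The new ingredient is Lemma~\ref{lem:stability}, in which unknown factor moments cancel and leave a sum of squares.

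\begin{table}[t]
\centering\small
\caption{Routes to asymptotic unbiasedness. The assumptions are not nested.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
& Source of identification & Main requirement\\
\midrule
\citet{Fer21} & many donors & $J\to\infty$, diluted weights\\
\citet{Shi21,Fry24} & instruments & spare units, rank condition\\
\citet{BM21} & non-Gaussianity & no transferable Gaussian part\\
\citet{KO23} & mixture, marginal moments & time averages identify the weights\\
This paper & mixture, joint moments & Assumptions~\ref{asm:donor}--\ref{asm:private}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\label{sec:setting}
Unit $0$ is treated and units $1,\dots,J$ are donors, where $J\ge2$ is fixed. The sets $\mathcal T_0$ and $\mathcal T_1$ contain the $T_0$ dates before treatment and the $T_1$ dates after it. Let $\Delta^J$ be the probability simplex in $\R^J$.

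\subsection{Potential Outcomes and Observations}
Write $Y^N_{j,t}$ for the outcome without treatment and $Y^I_{0,t}$ for the treated outcome. We observe $Y_{j,t}=Y^N_{j,t}$, except that $Y_{0,t}=Y^I_{0,t}$ for $t\in\mathcal T_1$. The vector $Y_t=(Y_{1,t},\dots,Y_{J,t})$ collects the donors.

The outcome of unit $j$ is an average over $n_j\ge1$ individuals. The sizes are known, and individual outcomes are not observed. Put
\[
n=n_0,\qquad \theta=1/n,\qquad r_j=n_j/n,
\]
and suppose that $1/R\le r_j\le R$ for a constant $R$. We speak of \emph{single draws} when all sizes equal one.

\subsection{Treatment Effect}
The target, and its estimator given weights $w\in\Delta^J$, are
\[
\tau=\frac1{T_1}\sum_{t\in\mathcal T_1}\E\big[Y^I_{0,t}-Y^N_{0,t}\big],
\qquad
\widehat\tau(w)=\frac1{T_1}\sum_{t\in\mathcal T_1}\big(Y_{0,t}-w\cdot Y_t\big).
\]
Effects may be heterogeneous, and $T_1=1$ is allowed.

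Let $m_{j,t}$ be the mean of $Y^N_{j,t}$ given the factors, and let $m_t=(m_{1,t},\dots,m_{J,t})$. In the linear factor model, $m_{j,t}=c_j+\delta_t+\lambda_t\mu_j$. We do not restrict the number of factors, and their path may be random or fixed. Symbols without a time index refer to a date drawn uniformly from $\mathcal T_0$. The quantity that drives the bias is the \emph{imbalance}
\[
B(w)=\E\big[(m_0-w\cdot m)^2\big].
\]
For estimated weights, $B(\wh)$ means this function evaluated at $\wh$.

\section{Identification and Implicit Endogeneity}
\label{sec:endog}
Suppose that shocks are uncorrelated across units and that donor $j$ has shock variance $\sigma_j^2$. Up to a constant, the population least-squares criterion is $B(w)+\sum_jw_j^2\sigma_j^2$. The second term causes the bias. It cannot simply be subtracted, because the data do not obviously reveal how much of a donor's variance is noise.

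A small example shows how the mixture helps. Take single draws and two donors of unit variance, with Gaussian shocks. Donor 1 has a Gaussian factor of variance $q$, and donor 2 has none. If the treated unit is a mixture with weight $w_1$ on donor 1, then all three outcomes are standard normal, so the marginal distributions say nothing about $w_1$. Second moments reveal only the product
\[
\Cov(Y_0,Y_1)=w_1q.
\]
However, the treated outcome is a fresh measurement of donor 1 with probability $w_1$. Hence
\[
\Cov(Y_0^2,Y_1^2)=2w_1q^2,
\]
and the two equations determine $q$ and $w_1$.

In general the factors are dependent and non-Gaussian. Their unknown fourth cumulants then enter the second equation, and there are more unknown factor moments than mixture restrictions. We will show that these unknowns can nevertheless be eliminated.

\section{SCM by Joint Moment Matching}
\label{sec:method}

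\subsection{Core Assumptions}
\label{sec:assumptions}
\begin{assumption}[Donors]\label{asm:donor}
Given $m_t$, the untreated outcomes of all individuals at date $t$, including those of unit $0$, are independent. Those of donor $j$ have law $H_j(\cdot-m_{j,t})$, where $H_j$ is unknown, has mean zero and does not depend on $t$.
\end{assumption}
Thus $Y_{j,t}=m_{j,t}+\epsilon_{j,t}$ for each donor. The shock laws may differ across donors, and shocks may be serially dependent.

\begin{assumption}[Mixture]\label{asm:mix}
There is $w^*\in\Delta^J$ such that, given $m_t$, the untreated outcomes of the individuals of unit $0$ have law $\sum_jw_j^*H_j(\cdot-m_{j,t})$.
\end{assumption}
In particular, $m_{0,t}=w^*\cdot m_t$. We do not assume that $w^*$ is unique.

\begin{assumption}[No private factor outside the mixture]\label{asm:private}
For each donor $j$, there are coefficients with $\sum_{i\ne j}|\beta_i|\le\rho$ such that $m_j-\sum_{i\ne j}\beta_im_i$ is almost surely constant. The sums include the treated unit $i=0$.
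\end{assumption}
This holds automatically for a donor with $w_j^*\ge2/\rho$. For any other donor, it asks that its loadings be a bounded linear combination of those of the other units. It allows as many factors as donors when all weights are positive, and it puts no lower bound on the strength of any factor.

\begin{assumption}[Sampling and extrapolation]\label{asm:sampling}
For a known $M\ge1$:
\begin{enumerate}
\item[(i)] $\E m_j^4\le M$ and $\E\epsilon_j^4\le M$ for each donor, and the pre-treatment average of each monomial of degree at most four in $(Y_{0,t},Y_t)$ has variance at most $M/T_0$;
\item[(ii)] the post-treatment average of each observed outcome has variance at most $M/T_1$;
\item[(iii)] $\big(T_1^{-1}\sum_{t\in\mathcal T_1}\E[m_{0,t}-w\cdot m_t]\big)^2\le M\,B(w)$ for all $w\in\Delta^J$.
\end{enumerate}
\end{assumption}
Parts (i) and (ii) hold for bounded outcomes with summable strong mixing coefficients. Stationarity is not needed, so we may condition on an arbitrary bounded factor path. Part (iii) lets the factors shift at the treatment date by an amount comparable to their earlier size. It excludes factors that appear only after treatment.

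\begin{assumption}[Skewness]\label{asm:skew}
Either $n=1$, or $\E\epsilon_j^3=0$ for every donor.
\end{assumption}

Let $\mathcal P$ be the set of designs that satisfy these five assumptions for given sizes. Unless stated otherwise, constants $c,C>0$ depend only on $(J,R,\rho,M)$.

\subsection{Estimation of SC Weights}
Fix an order $G\ge4$. The parameter $\vartheta=(w,\kappa)$ consists of the weights and candidate cumulants $\kappa_{k,j}$ of $\epsilon_j$ for $2\le k\le G$. Define
\[
K_j(s)=\sum_{k=2}^G\frac{\kappa_{k,j}s^k}{k!},\qquad
\K=\exp\Big(\sum_jK_j(\partial_j)\Big).
\]
The operator $\K$ acts invertibly on polynomials of degree at most $G$ in $J$ variables. At the true cumulants, $(\K f)(m)=\E[f(Y)\mid m]$. Next, define polynomials $P_\gamma(m)$ by the formal expansion
\begin{equation}\label{eq:P}
\sum_{\gamma\ge0}P_\gamma(m)\frac{s^\gamma}{\gamma!}
=\Big\{\sum_jw_j\exp\big[\theta\big(sm_j+K_j(r_js)/r_j\big)\big]\Big\}^{1/\theta}.
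\end{equation}
The right side is the generating function of an average of $n$ draws from the mixture. So at the true parameter, $P_\gamma(m)=\E[Y_0^\gamma\mid m]$ for $\gamma\le G$. The coefficients of $P_\gamma$ are polynomials in $(\theta,r,w,\kappa)$.

For $\gamma\ge1$ and a multi-index $\nu$ with $\gamma+|\nu|\le G$, put
\[
\psi_{\gamma,\nu}(y_0,y;\vartheta)=y_0^\gamma y^\nu-\big[\K^{-1}(P_\gamma\,\K y^\nu)\big](y).
\]
By conditional independence, $\E\psi_{\gamma,\nu}(Y_0,Y;\vartheta)=0$ at the true parameter. With single draws and $\nu=0$, we have $\psi_{\gamma,0}=y_0^\gamma-\sum_jw_jy_j^\gamma$, which is the moment function of \citet{KO23}. The terms with $\nu\ne0$ are the ones we add.

Our estimator $(\wh,\widehat\kappa)$ is any measurable minimizer of
\[
\widehat Q_G(\vartheta)=\sum_{\gamma,\nu}\Big|\frac1{T_0}\sum_{t\in\mathcal T_0}\psi_{\gamma,\nu}(Y_{0,t},Y_t;\vartheta)\Big|
\]
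over $w\in\Delta^J$ and $|\kappa_{k,j}|\le\bar\kappa$. When $n>1$, we also impose $\kappa_{3,j}=0$. The default is $G=4$ and $\bar\kappa=2M$, which bounds the true cumulants. The estimator needs neither the number of factors nor a model for their distribution. Let $Q_G$ be the same criterion with expectations in place of time averages.

\subsection{Convergence Analysis}
The key fact is that nearly matching four joint moments forces a small imbalance.

\begin{lemma}[Stability]\label{lem:stability}
Suppose that Assumptions~\ref{asm:donor}--\ref{asm:private} hold, with $\E m_j^4\le M$ and $\E\epsilon_j^4\le M$. Let $\kappa^*$ be the true cumulants. For any $\wt\in\Delta^J$ and $|\widetilde\kappa_{k,j}|\le2M$, put
\[
\zeta=(1-\theta)\max_j\big|w_j^*\wt_j(w_j^*-\wt_j)(\widetilde\kappa_{3,j}-\kappa^*_{3,j})\big|,
\qquad \eta=Q_4(\wt,\widetilde\kappa)+\zeta.
\]
Then
\[
\max_j\wt_j(\widetilde\kappa_{2,j}-\kappa^*_{2,j})^2\le Cn\eta
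\qquad\text{and}\qquad
B(\wt)\le C\sqrt{n\eta}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:stability}. Under Assumption~\ref{asm:skew}, $\zeta=0$ on the estimator's parameter space. The first inequality says that the shock variance of every donor we use is identified. The square root in the second turns out to be unavoidable.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $\omega=\min\{1,(n^2/T_0)^{1/4}\}$.
\begin{enumerate}
\item[(a)] With $G=4$,
\[
\sup_{\mathcal P}\E B(\wh)\le C\omega,\qquad
\sup_{\mathcal P}\E\big(\widehat\tau(\wh)-\tau\big)^2\le C\Big(\omega+\frac1{T_1}\Big).
\]
If the post-treatment data are independent of the pre-treatment data, then $|\E\widehat\tau(\wh)-\tau|\le C\sqrt\omega$ for every $T_1\ge1$.
\item[(b)] Suppose that $\rho\ge3$ and that $M$ exceeds a constant depending only on $R$. Then all estimators $\check w\in\Delta^J$ and $\check\tau$ based on the observed panel satisfy
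\[
\sup_{\mathcal P}\E B(\check w)\ge c\,\omega,\qquad
\sup_{\mathcal P}\E(\check\tau-\tau)^2\ge c\Big(\omega+\frac1{T_1}\Big).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. Part (b) applies to every estimator, including those that use no weights, and its least favorable designs have Gaussian factors and shocks.

\medskip\noindent\textbf{Relationship to the linear factor model.}
The conditional variance of the treated outcome is
\[
\Var(Y_0\mid m)=\sum_jw_j^*r_j\sigma_j^2+\frac1n\sum_jw_j^*(m_j-m_0)^2.
\]
The last term carries the extra information. It disappears as $n\to\infty$, which leaves a linear factor model with homoskedastic shocks. Theorem~\ref{thm:main} thus locates the classical Gaussian non-identification at the endpoint $n=\infty$. Before that endpoint, of the order of $n^2$ pre-treatment periods are needed to overcome it.

\subsection{Fixed Designs and Distributional Treatment Effects}
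The worst case in Theorem~\ref{thm:main} has a factor whose variance shrinks with $T_0$. For a fixed design with single draws, the same estimator does much better.

\begin{theorem}\label{thm:fixed}
Consider single draws and a design in $\mathcal P$ for which the law of $m$ and the laws $H_j$ do not change with $T_0$. The constants $C_P$ below may depend on these laws and on the estimator's parameter space.
\begin{enumerate}
\item[(a)] With $G=4$, $\E B(\wh)\le C_P/T_0$ and $\E(\widehat\tau(\wh)-\tau)^2\le C_P(1/T_0+1/T_1)$.
\item[(b)] Suppose also that $m$ has moments of all orders and that each $H_j$ has a finite moment generating function near zero. Let $\mathcal M$ be the set of common zeros of all polynomials that vanish almost surely at $m$. There is a finite $G_0$, depending on the design, with the following property. If $G\ge G_0$, $\bar\kappa$ bounds the true cumulants up to order $G$, and the variance bound of Assumption~\ref{asm:sampling}(i) holds up to degree $G$, then
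\[
\E\sup_{x\in\mathcal M}\Big\|\sum_j(\wh_j-w_j^*)H_j(\cdot-x_j)\Big\|_{\mathrm{TV}}^2\le\frac{C_P}{T_0}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:fixed}. By part (b), the weighted donor distributions reproduce the counterfactual distribution at every date with $m_t\in\mathcal M$. The distribution averaged over $\mathcal T_1$ can therefore be estimated by weighting the donors' empirical distributions, as \citet{KO23} propose. The set $\mathcal M$ contains the support of $m$. If the factors have a density, it contains the means generated by every factor value, including values never seen before treatment.

\subsection{Inference}
By Markov's inequality, there is a constant $C_1$ such that $\widehat Q_4(w^*,\kappa^*)\le C_1(\alpha T_0)^{-1/2}$ with probability at least $1-\alpha/2$ on $\mathcal P$. Let $\widehat{\mathcal W}$ consist of $\wh$ and all $w$ that meet this bound for some admissible $\kappa$. Let $I$ be the convex hull of $\{\widehat\tau(w):w\in\widehat{\mathcal W}\}$, extended on each side by $(8M/(\alpha T_1))^{1/2}$.

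\begin{corollary}\label{cor:ci}
On $\mathcal P$, the interval $I$ covers $\tau$ with probability at least $1-\alpha$. Its expected length is at most $C\alpha^{-1/2}(\sqrt\omega+T_1^{-1/2})$. Under the conditions of Theorem~\ref{thm:fixed}(a), it is at most $C_P\alpha^{-1/2}(T_0^{-1/2}+T_1^{-1/2})$.
\end{corollary}
The proof is at the end of Appendix~\ref{app:fixed}. The constants are conservative.

\section{Discussion}
\label{sec:discussion}

\subsection{Bounded Outcomes with Arbitrary Skewness}
\citet{KO23} assume that outcomes lie in $[0,1]$. Under that condition, Assumption~\ref{asm:skew} is not needed for asymptotic unbiasedness.

\begin{theorem}\label{thm:bounded}
Fix $J$, $\rho$, $M$ and the sizes $n_0,\dots,n_J$. Consider all designs that satisfy Assumptions~\ref{asm:donor}--\ref{asm:private}, have individual outcomes in $[0,1]$ before treatment, and satisfy the variance bound of Assumption~\ref{asm:sampling}(i) for monomials of every degree. There is an estimator $\wh$ such that $\E B(\wh)\to0$ uniformly over these designs as $T_0\to\infty$.
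\end{theorem}
The estimator matches joint moments of all orders; see Appendix~\ref{app:bounded}. We do not obtain a rate in this case.

\subsection{What Cannot Be Weakened}
\begin{proposition}\label{prop:nec}
Take $J=2$, single draws, $\rho\ge3$ and $M$ large. In each case below there are two designs whose effects $\tau$ differ by at least $1/6$ and whose post-treatment data have the same law.
\begin{enumerate}
\item[(a)] Both lie in $\mathcal P$. Before treatment, they have the same marginal law for every unit and the same joint moments up to order three.
\item[(b)] Assumption~\ref{asm:mix} is weakened to $m_{0,t}=w^*\cdot m_t$.
\item[(c)] The shock variances may depend on $m_t$.
\item[(d)] Assumption~\ref{asm:private} is dropped.
\end{enumerate}
In (b)--(d), all other assumptions hold and the entire observed panel has the same law under both designs.
\end{proposition}
The proof is in Appendix~\ref{app:nec}. Part (a) shows that the joint moments of order four are essential. Part (b) is Reiers{\o}l's obstruction.

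\section{Conclusion}
With independent, time-invariant donor shocks and no private factor outside the mixture, the mixture assumption can remove implicit endogeneity even though the distributions move with the factors. The identifying information lies in the joint distribution of the units. For $n=1$ or unskewed shocks, four moments extract it at the minimax rate.

The result has costs. Unlike marginal moment matching, our method needs shocks that are independent across units, and its criterion is not convex. The lower bound also shows that the mixture assumption offers no uniform protection when the treated outcome averages many more than $\sqrt{T_0}$ individuals. The minimax rate for skewed shocks with $n>1$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:stability}}
\label{app:stability}

\noindent\textbf{Additional notation.}
Drop the stars from the true parameters. Tildes mark objects computed at $(\wt,\widetilde\kappa)$. Write $a\approx b$ if $|a-b|\le C\eta$; for power series this is meant coefficientwise, through a stated degree. All moments and coefficients below are bounded by $C$, uniformly in $\theta\in(0,1]$. Put
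\begin{gather*}
v=w-\wt,\quad X=v\cdot m,\quad \pi_j=w_j\wt_j,\quad \bar m=\E m,\quad \sigma_j^2=\kappa_{2,j},\\
d_j=\widetilde\kappa_{2,j}-\kappa_{2,j},\qquad d_{k,j}=\widetilde\kappa_{k,j}-\kappa_{k,j}\quad(k=3,4),\\
k_j(s)=d_js+\tfrac12d_{3,j}s^2+\tfrac16d_{4,j}s^3,\qquad \D_j=k_j(\partial_j).
\end{gather*}
Note that $B(\wt)=\E X^2$ and that $(1-\theta)\pi_jv_jd_{3,j}\approx0$ by the definition of $\zeta$.

For polynomials $f(m)$ of degree at most four, define $\Et f=\E[(\widetilde\K^{-1}f)(Y)]$. This is the expectation over $m$ that the candidate implies. It need not be positive, and we never use positivity. Let $\Lambda(u)=\log\E e^{u\cdot m}$ and $\widetilde\Lambda(u)=\log\Et e^{u\cdot m}$, as formal series through degree four. Then $\partial_j\widetilde\Lambda=\partial_j\Lambda-k_j(u_j)$. In particular,
\begin{equation}\label{eq:low}
\Et m_j=\bar m_j,\qquad \E[m_im_j]-\Et[m_im_j]=d_j1\{i=j\}.
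\end{equation}
By the definition of $Q_4$, for any $f$ with bounded coefficients and $\gamma+\deg f\le4$,
\begin{equation}\label{eq:match}
\E[P_\gamma\,\K f]\approx\Et[\widetilde P_\gamma\,\widetilde\K f].
\end{equation}
Taking $f=1$ and $f=y_l$ gives
\begin{equation}\label{eq:match1}
\E P_\gamma\approx\Et\widetilde P_\gamma,\qquad \E[P_\gamma m_l]\approx\Et[\widetilde P_\gamma m_l]\qquad(\gamma\le3).
\end{equation}
Finally, write $A=w\cdot m$ and $A_2=\sum_jw_j(\theta m_j^2+r_j\sigma_j^2)$. Expanding \eqref{eq:P} gives $P_1=A$ and
\begin{align*}
P_2&=(1-\theta)A^2+A_2,\\
P_3&=(1-\theta)(1-2\theta)A^3+3(1-\theta)AA_2+\sum_jw_j\big(\theta^2m_j^3+3\theta r_j\sigma_j^2m_j+r_j^2\kappa_{3,j}\big).
\end{align*}

\medskip\noindent\textbf{Step 1: two integration-by-parts formulas.}
Use \eqref{eq:match} with $\gamma=1$ and with $f$ ranging over the coefficients of $e^{u\cdot y}$. Dividing by the series $\E e^{u\cdot Y}$, whose constant term is one, gives $w\cdot\nabla\Lambda\approx\wt\cdot\nabla\widetilde\Lambda$ through degree three. Equivalently,
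\begin{equation}\label{eq:series}
v\cdot\nabla\Lambda+\sum_j\wt_jk_j(u_j)\;=\;v\cdot\nabla\widetilde\Lambda+\sum_jw_jk_j(u_j)\;\approx\;0.
\end{equation}
Multiply by $e^{\Lambda}$ or by $e^{\widetilde\Lambda}$, and note that $k_j(u_j)e^{u\cdot m}=\D_je^{u\cdot m}$. For $f$ of degree at most three with bounded coefficients, we obtain
\begin{equation}\label{eq:ibp}
\E[Xf]\approx-\sum_j\wt_j\E[\D_jf],\qquad
\Et[Xf]\approx-\sum_jw_j\Et[\D_jf].
\end{equation}
The choice $f=X$ gives
\begin{equation}\label{eq:B}
B(\wt)\approx-\sum_j\wt_jd_jv_j.
\end{equation}
By \eqref{eq:match1}, $\Et\widetilde A^2\approx\sum_l\wt_l\E[Am_l]$. So the choice $f=A$ gives
\begin{equation}\label{eq:A2}
\E A^2-\Et\widetilde A^2\approx\E[XA]\approx-\sum_j\pi_jd_j.
\end{equation}

\medskip\noindent\textbf{Step 2: the moment $\E[Y_0^2(v\cdot Y)Y_l]$.}
Let $f=(v\cdot y)y_l$, so that $\K f=Xm_l+v_l\sigma_l^2$. We have $\partial_jP_2=2w_ja_j$ and $\partial_j^2P_2=2w_jh_j$, where
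\[
a_j=(1-\theta)A+\theta m_j,\qquad h_j=(1-\theta)w_j+\theta.
\]
Applying the first formula in \eqref{eq:ibp} to $P_2m_l$ yields
\begin{align*}
\E[P_2\K f]\approx{}&(v_l\sigma_l^2-\wt_ld_l)\,\E P_2
-\sum_j\pi_j\big(2d_j\E[m_la_j]+d_{3,j}h_j\bar m_l\big)\\
&-\pi_l\big(2d_{3,l}\E a_l+d_{4,l}h_l\big).
\end{align*}
The second formula gives the same expression for $\Et[\widetilde P_2\widetilde\K f]$, with $\Et,\widetilde P_2,\widetilde a_j,\widetilde h_j$ in place of $\E,P_2,a_j,h_j$. Indeed, its first coefficient is $v_l(\sigma_l^2+d_l)-w_ld_l=v_l\sigma_l^2-\wt_ld_l$. By \eqref{eq:low} and \eqref{eq:match1},
\[
\E[m_la_j]-\Et[m_l\widetilde a_j]\approx\theta d_l1\{j=l\},\qquad
\E a_l\approx\Et\widetilde a_l,\qquad h_j-\widetilde h_j=(1-\theta)v_j.
\]
Subtract the two expressions and use \eqref{eq:match}. The terms in $d_{3,j}$ are $O(\eta)$, and we are left with
\begin{equation}\label{eq:key1}
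2\theta\pi_ld_l^2+(1-\theta)\pi_lv_ld_{4,l}\approx0\qquad\text{for every }l.
\end{equation}
For $n=1$ this already bounds $\pi_ld_l^2$. For $n>1$ we need one more equation.

\medskip\noindent\textbf{Step 3: the moment $\E[Y_0^3(v\cdot Y)]$.}
Differentiation gives $\partial_jP_3=3w_jg_j$, where
\begin{align*}
g_j&=(1-\theta)(P_2-\theta A^2)+2\theta(1-\theta)Am_j+\theta^2m_j^2+\theta r_j\sigma_j^2,\\
\partial_jg_j&=2(1-\theta)w_j\big[(1-2\theta)A+2\theta m_j\big]+2\theta a_j,\\
\partial_j^2g_j&=2(1-\theta)w_j\big[(1-2\theta)w_j+3\theta\big]+2\theta^2.
\end{align*}
By \eqref{eq:ibp},
\[
\E[XP_3]\approx-\sum_j\pi_j\Big(3d_j\E g_j+\tfrac32d_{3,j}\E\partial_jg_j+\tfrac12d_{4,j}\partial_j^2g_j\Big),
\]
and the same holds for $\Et[X\widetilde P_3]$ with $\Et$ and $\widetilde g_j$. Put $z_j=w_j+\wt_j$. From \eqref{eq:low}, \eqref{eq:match1} and \eqref{eq:A2},
\begin{align*}
\E g_j-\Et\widetilde g_j&\approx\theta(1-\theta)\sum_i\pi_id_i-\theta(r_j-\theta)d_j,\\
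\E\partial_jg_j-\Et\partial_j\widetilde g_j&\approx2(1-\theta)v_j\big[(1-2\theta)\E A+2\theta\bar m_j\big],\\
\tfrac12\big(\partial_j^2g_j-\partial_j^2\widetilde g_j\big)&=(1-\theta)v_j\big[(1-2\theta)z_j+3\theta\big].
\end{align*}
The middle line, multiplied by $\pi_jd_{3,j}$, is $O(\eta)$. Now use \eqref{eq:match} with $\gamma=3$ and $f=v\cdot y$, and eliminate $d_{4,j}$ by \eqref{eq:key1}:
\begin{equation}\label{eq:key2}
\theta\Big\{3\sum_j\pi_j(r_j-\theta)d_j^2+2\sum_j\pi_jd_j^2\big[(1-2\theta)z_j+3\theta\big]-3(1-\theta)\Big(\sum_j\pi_jd_j\Big)^2\Big\}\approx0.
\end{equation}
No factor moment remains in \eqref{eq:key2}, and the expression in braces has a sign. To see this, let $S=\sum_j\pi_jz_jd_j^2$.
\begin{itemize}
\item The first sum is nonnegative, because $r_j-\theta=(n_j-1)/n$.
\item Since $z_j\le2$, we have $(1-2\theta)z_j+3\theta\ge(1-\theta/2)z_j$.
\item Since $\pi_j\le z_j^2/4$ and $\sum_jz_j=2$, the Cauchy--Schwarz inequality gives
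\[
\Big(\sum_j\pi_jd_j\Big)^2\le S\sum_{j:z_j>0}\frac{\pi_j}{z_j}\le\frac S2.
\]
\end{itemize}
The expression in braces is therefore at least $[2-\theta-\frac32(1-\theta)]S=\frac12(1+\theta)S$. Hence $S\le Cn\eta$, and
\begin{equation}\label{eq:active}
w_j^2\wt_jd_j^2\le Cn\eta\qquad\text{for every }j.
\end{equation}

\medskip\noindent\textbf{Step 4: donors with small true weight.}
Suppose that $b\cdot m$ is almost surely constant and $\|b\|_1\le1+\rho$. Then $b\cdot\nabla\Lambda=b\cdot\bar m$. Applying $b\cdot\nabla$ to the left side of \eqref{eq:series} shows that $\sum_j\wt_jb_jk_j'(u_j)\approx0$ through degree two. Thus
\begin{equation}\label{eq:high}
\wt_jb_jd_{3,j}\approx0,\qquad \wt_jb_jd_{4,j}\approx0.
\end{equation}
Let $U=b\cdot(m-\bar m)$. Since $b\cdot\nabla\widetilde\Lambda=b\cdot\bar m-\sum_jb_jk_j(u_j)$, we have exactly
\begin{equation}\label{eq:ibpU}
\Et[Uf]=-\sum_jb_j\Et[\D_jf]\qquad(\deg f\le3).
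\end{equation}
Use \eqref{eq:match} with $\gamma=2$ and $f=(b\cdot(y-\bar m))^2$. As $U=0$ almost surely, this gives
\[
\Et[U^2\widetilde P_2]+\Et\widetilde P_2\sum_jb_j^2d_j\approx0.
\]
Now apply \eqref{eq:ibpU} to $U\widetilde P_2$. Every derivative of $\widetilde P_2$ in $m_j$ has the factor $\wt_j$, so \eqref{eq:high} removes all terms in $d_{3,j}$ and $d_{4,j}$. Applying \eqref{eq:ibpU} once more, to $\partial_j\widetilde P_2$, we find
\[
\Et[U^2\widetilde P_2]+\Et\widetilde P_2\sum_jb_j^2d_j
\approx-\sum_jb_jd_j\Et[U\partial_j\widetilde P_2]
=\sum_{i,j}b_id_i\,b_jd_j\,\partial_i\partial_j\widetilde P_2.
\]
Consequently,
\begin{equation}\label{eq:inactive}
2(1-\theta)\Big(\sum_j\wt_jb_jd_j\Big)^2+2\theta\sum_j\wt_jb_j^2d_j^2\approx0.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Fix a donor $j$. If $w_j\ge1/(2\rho)$, then \eqref{eq:active} gives $\wt_jd_j^2\le Cn\eta$. Otherwise, substitute $m_0=w\cdot m$ in Assumption~\ref{asm:private}. This yields a vector $b$ as in Step 4 with $b_j=1-\beta_0w_j\ge1/2$, and \eqref{eq:inactive} gives the same bound. Finally, \eqref{eq:B} implies
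\[
B(\wt)\le\sum_j\wt_j|d_j|+C\eta\le C\sqrt{n\eta},
\]
because $\eta\le C$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent\textbf{Upper bound.}
Let $\widehat\eta$ be the largest sampling error among the pre-treatment averages of monomials of degree at most four. Then $\E\widehat\eta^2\le C/T_0$ and $\sup_\vartheta|\widehat Q_4-Q_4|\le C\widehat\eta$. The true parameter is admissible and has $Q_4=0$, so $Q_4(\wh,\widehat\kappa)\le C\widehat\eta$. Lemma~\ref{lem:stability} applies with $\zeta=0$. Since also $B\le C$, we get $\E B(\wh)\le C\min\{1,\E\sqrt{n\widehat\eta}\}\le C\omega$.

Let bars denote post-treatment averages. For every $w\in\Delta^J$,
\begin{equation}\label{eq:decomp}
\widehat\tau(w)-\tau=(\bar Y_0-\E\bar Y_0)-w\cdot(\bar Y-\E\bar Y)+\frac1{T_1}\sum_{t\in\mathcal T_1}\E[m_{0,t}-w\cdot m_t].
\end{equation}
At $w=\wh$, the first two terms have mean square at most $C/T_1$. They have mean zero if the post-treatment data are independent of $\wh$. The square of the last term is at most $MB(\wh)$. This proves (a).

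\medskip\noindent\textbf{Lower bound.}
Let $q>0$ be small, and put $V=\big(1-\frac23(1-\theta)q\big)/r_1$. We define two designs $i=1,2$ with independent dates. Let $p_1=2/3$ and $p_2=1/3$, so that $ip_i=2/3$ in both. In design $i$:
\begin{itemize}
\item $w^*=(p_i,1-p_i,0,\dots,0)$, and $m_{j,t}=0$ for $j\ge2$;
\item $m_{1,t}\sim N(0,iq)$ before treatment and $m_{1,t}\sim N(\sqrt q,iq)$ after it;
\item the $H_j$ are Gaussian, with $\Var(\epsilon_1)=V-iq$ and $\Var(\epsilon_j)=1/r_j$ for $j\ge2$;
\item $Y^I_{0,t}\sim N(0,1)$, independently of everything else.
\end{itemize}
Here $B(w)=iq(p_i-w_1)^2$ and $\tau=-p_i\sqrt q$. Both designs lie in $\mathcal P$ when $\rho\ge3$ and $M$ is large. Their post-treatment data have the same law.

Before treatment, donors $2,\dots,J$ are independent of $(Y_0,Y_1)$ and have the same law in both designs. Let $W$ be the fraction of the treated unit's individuals drawn from donor 1's distribution, so that $nW\sim\mathrm{Bin}(n,p_i)$. Given $W$, the pair $(Y_0,Y_1)$ is centered Gaussian with covariance
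\[
\Sigma_i(W)=\begin{pmatrix}1+q\big[iW^2-ir_1W-\frac23(1-\theta)W\big]&iqW\\ iqW&V\end{pmatrix}.
\]
Since $\E W^2=(1-\theta)p_i^2+\theta p_i$, the mean of this matrix is
\[
\bar\Sigma=\begin{pmatrix}1+\frac23q(\theta-r_1)&\frac23q\\ \frac23q&V\end{pmatrix}
\]
in both designs. For small $q$, its eigenvalues are bounded away from zero. Let $D=\bar\Sigma^{-1/2}(\Sigma_i(W)-\bar\Sigma)\bar\Sigma^{-1/2}$, and let $D'$ be an independent copy. Then $\E D=0$ and $\|D\|\le Cq$. Also $\E\|D\|^2\le Cq^2/n$, because $\Var(W)\le1/n$.

A Gaussian integral shows that the $\chi^2$ divergence of the law of $(Y_0,Y_1)$ from $N(0,\bar\Sigma)$ equals $\E\det(I-DD')^{-1/2}-1$. Now
\[
\det(I-DD')^{-1/2}=1+\tfrac12\mathrm{tr}(DD')+O(\|D\|^2\|D'\|^2),
\]
and the trace has mean zero. So the divergence is at most $Cq^4/n^2$.

Choose $q=c\omega$ with $c$ small. Then $(1+Cq^4/n^2)^{T_0}-1\le1/4$. Each design's pre-treatment panel is thus within total variation $1/4$ of the same Gaussian law, and the two observed panels are within $1/2$ of each other.

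We finish with Le Cam's two-point argument \citep[Chapter~2]{Tsy09}. If two nonnegative losses always sum to at least $\ell$, then the two risks sum to at least $\ell(1-\mathrm{TV})$. For any weights, the two imbalances sum to at least $q/18$. For any estimate of $\tau$, the two squared errors also sum to at least $q/18$. Both worst-case risks are therefore at least $c\omega$. The bound $c/T_1$ follows in the same way by comparing design 1 with the design in which $Y^I_{0,t}\sim N(T_1^{-1/2},1)$. \qed

\section{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:ci}}
\label{app:fixed}
We keep the notation of Appendix~\ref{app:stability}. Now $\eta=Q_G(\wt,\widetilde\kappa)$, and constants may depend on the design and on the parameter space. Let $\Phi(u)=\E e^{u\cdot m}$ as a formal series, let $N_j=\widetilde K_j-K_j$, and let $e_j$ be the $j$th unit vector.

With single draws, the right side of \eqref{eq:P} is $\sum_jw_je^{sm_j+K_j(s)}$. Collect the moment conditions as coefficients of $e^{sy_0+u\cdot y}$ and divide by $\prod_ie^{K_i(u_i)}$. Through degree $G$, this gives
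\begin{equation}\label{eq:gen}
\sum_j\Phi(u+se_j)\,e^{K_j(s)}\Big[w_j-\wt_je^{N_j(s)+N_j(u_j)-N_j(s+u_j)}\Big]\approx0.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Put $\phi_j=\wt_jN_j$. Through degree four, the bracket in \eqref{eq:gen} equals
\[
v_j+\phi_j(s+u_j)-\phi_j(s)-\phi_j(u_j)-\tfrac12\wt_jd_j^2s^2u_j^2.
\]
By Lemma~\ref{lem:stability}, $\wt_jd_j^2\approx0$. Hence $\mathcal L(v,\phi)\approx0$, where $\mathcal L(v,\phi)$ is the truncation at degree four of
\[
\sum_j\Phi(u+se_j)\,e^{K_j(s)}\big[v_j+\phi_j(s+u_j)-\phi_j(s)-\phi_j(u_j)\big].
\]
Regard $\mathcal L$ as a linear map of $v\in\R^J$ and of polynomials $\phi_j$ with terms of degrees two to four. It depends only on the design.

We claim that $\mathcal L(v,\phi)=0$ implies $\E(v\cdot m)^2=0$. The coefficients of $s$ and $s^2/2$ give $L_1\Phi=0$ through degree three and $L_2\Phi=0$ through degree two, where
\[
L_1=\sum_j\big(v_j\partial_j+\phi_j'(u_j)\big),\qquad
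L_2=\sum_j\big(v_j\partial_j^2+2\phi_j'(u_j)\partial_j+\phi_j''(u_j)\big)+\text{constant}.
\]
So $(L_1L_2-L_2L_1)\Phi=0$ through degree one. A direct calculation gives
\[
L_1L_2-L_2L_1=-2\sum_j\phi_j'(u_j)\phi_j''(u_j).
\]
The linear term of $(L_1L_2-L_2L_1)\Phi$ is therefore $-2\sum_j\phi_j''(0)^2u_j$, and every $\phi_j''(0)$ vanishes. The linear term of $L_1\Phi=0$ now reads $\E[(v\cdot m)m]=0$, which proves the claim.

On a finite-dimensional space, a seminorm that vanishes on the kernel of a linear map is bounded by a constant times the norm of that map's value. Hence
\begin{equation}\label{eq:lin}
B(\wt)^{1/2}\le C_P\,\eta.
\end{equation}
As in Appendix~\ref{app:main}, the estimator has $\E\eta^2\le C_P/T_0$. Together with \eqref{eq:decomp}, this proves (a).

\medskip\noindent\textbf{Part (b).}
Inequality \eqref{eq:lin} holds for every $G\ge4$, since $Q_4\le Q_G$. The coefficient of $s$ in \eqref{eq:gen} gives
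\[
\E[Xe^{u\cdot m}]+\Phi(u)\sum_j\phi_j'(u_j)\approx0
\]
through degree $G-1$. The first term is $\approx0$ by \eqref{eq:lin} and the Cauchy--Schwarz inequality. Therefore $\wt_jN_j\approx0$ for each $j$.

The coefficients of $N_j$ are bounded, so the bracket in \eqref{eq:gen} is $\approx v_j$. It follows that
\begin{equation}\label{eq:orth}
\E\big[m^\nu p_\gamma(m;v)\big]\approx0\quad(\gamma+|\nu|\le G),
\qquad\text{where }p_\gamma(x;v)=\sum_jv_j\int(x_j+y)^\gamma\,dH_j(y).
\end{equation}
Let $\mathcal V_G\subset\R^J$ be the subspace of vectors $v$ for which all the expectations in \eqref{eq:orth} vanish. These subspaces decrease with $G$, so they equal a fixed subspace $\mathcal V$ for $G\ge G_0$. For such $G$, \eqref{eq:orth} implies that $\|v-v^\circ\|_1\le C_P\eta$ for some $v^\circ\in\mathcal V$.

Each polynomial $p_\gamma(\cdot\,;v^\circ)$ is orthogonal to all polynomials in $m$, including itself. It therefore vanishes almost surely, and hence on $\mathcal M$. So for $x\in\mathcal M$, every moment of the signed measure $\sum_jv_j^\circ H_j(\cdot-x_j)$ is zero. Its moment generating function exists near zero, so the measure is zero. Thus
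\[
\Big\|\sum_jv_jH_j(\cdot-x_j)\Big\|_{\mathrm{TV}}\le\|v-v^\circ\|_1\le C_P\eta,
\]
which proves (b). \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:ci}.}
We have $w^*\in\widehat{\mathcal W}$ with probability at least $1-\alpha/2$. By \eqref{eq:decomp}, $\widehat\tau(w^*)-\tau$ has mean zero and variance at most $4M/T_1$. Chebyshev's inequality then gives the coverage. Every $w\in\widehat{\mathcal W}$ satisfies $Q_4(w,\kappa)\le C_1(\alpha T_0)^{-1/2}+C\widehat\eta$ for some admissible $\kappa$. The length bounds follow from \eqref{eq:decomp}, combined with Lemma~\ref{lem:stability} or with \eqref{eq:lin}. \qed

\section{Proof of Theorem~\ref{thm:bounded}}
\label{app:bounded}
Call a triple of weights, a law of $m$, and laws $H_1,\dots,H_J$ a \emph{model} if it gives individual outcomes in $[0,1]$ and satisfies Assumption~\ref{asm:private}. Each model determines a law of $(Y_0,Y)$ through Assumptions~\ref{asm:donor} and~\ref{asm:mix}.

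\medskip\noindent\textbf{Identification.}
Suppose that two models determine the same law, and mark the second with tildes. We show that $B(\wt)=0$, where $B$ is computed in the first model. We have $Q_4(\wt,\widetilde\kappa)=0$, so by Lemma~\ref{lem:stability} it suffices to show that $\zeta=0$.

In this appendix, $\Lambda$, $K_j$ and their tilde versions are the full cumulant generating functions of $m$ and $\epsilon_j$ at real arguments. Let $k_j=(\widetilde K_j-K_j)'$. Both $k_j$ and $k_j'$ are bounded on $\R$, being differences of tilted means and tilted variances of bounded variables. Put $x=\nabla\Lambda(u)$ and $\Gamma=\nabla^2\Lambda(u)$. The donors have the same law in both models, so $\widetilde x_j=x_j-k_j(u_j)$ and $\widetilde\Gamma=\Gamma-\mathrm{diag}(k_j'(u_j))$.

Tilt the common law by $e^{u\cdot Y}$. Equality of the tilted means of $Y_0$ gives $w\cdot x=\wt\cdot\widetilde x$. Differentiating gives $\Gamma w=\widetilde\Gamma\wt$, that is, $(\Gamma v)_j=-\wt_jk_j'$. The tilted second moment of $Y_0$ is
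\[
(1-\theta)\big[(w\cdot x)^2+w^\top\Gamma w\big]+\theta\sum_jw_j(x_j^2+\Gamma_{jj})+\text{constant}.
\]
Equating it with its tilde version shows that
\[
-(1-\theta)\sum_j\pi_jk_j'+\theta\sum_j\big[v_j(x_j^2+\Gamma_{jj})+\wt_j(2k_jx_j-k_j^2+k_j')\big]
\]
is constant in $u$. Apply $v\cdot\nabla$, which sends $x_j$ to $-\wt_jk_j'$ and $\Gamma_{jj}$ to $-\wt_jk_j''$. All terms in $x_j$ cancel, leaving
\[
\sum_j\pi_j\big[2\theta k_jk_j'+(1-\theta)v_jk_j''\big](u_j)=0\qquad\text{for all }u\in\R^J.
\]
Each summand depends on a different variable, so each is constant. Each is also the derivative of the bounded function $\pi_j[\theta k_j^2+(1-\theta)v_jk_j']$, so each is zero. At $u_j=0$ this reads $(1-\theta)\pi_jv_jd_{3,j}=0$. Hence $\zeta=0$.

\medskip\noindent\textbf{Estimation.}
The set of models is compact under weak convergence: all laws are supported in fixed compact sets, and the constraints are closed. Measure the distance between two moment sequences of $(Y_0,Y)$ by the sum of their absolute differences, with weight $2^{-k}$ on each moment of degree $k$. Choose a model whose moments are closest to the sample moments, and let $\wh$ be its weights. The expected distance between the fitted and true moments is $O(T_0^{-1/2})$, uniformly over designs.

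On pairs of models, both the distance and $B(\wt)$ are continuous, and $B(\wt)$ vanishes wherever the distance does. By compactness, $B(\wt)$ tends to zero uniformly as the distance tends to zero. Since $B\le1$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:nec}}
\label{app:nec}
Take $q=1/4$. In all designs the dates are independent and $Y^I_{0,t}\sim N(0,1)$ independently of everything else. Donor shocks are conditionally Gaussian, with variances chosen so that each donor has variance one.

(a) Use the two designs of Appendix~\ref{app:main}, where now $V=1$. Before treatment, every unit is $N(0,1)$. The second moments agree, and all joint moments of odd order vanish by symmetry. The effects are $-1/3$ and $-1/6$.

(b) Keep the same donors, but let $Y^N_{0,t}=p_im_{1,t}+\epsilon_{0,t}$ with an independent shock $\epsilon_{0,t}\sim N(0,1-ip_i^2q)$. The pre-treatment law is the same Gaussian law in both designs, and the effects are as in (a).

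(c) Let $m_2=0$. In the first design, $w_1^*=1/3$ and $m_1\sim N(0,q)$ before treatment. In the second, $w_1^*=2/3$; with probability $1/2$, donor 1 behaves as in the first design, and otherwise it has $m_1=0$ and shock variance one. In both designs, $(Y_0,Y_1)$ is a standard Gaussian pair with correlation $q$ with probability $1/3$, and with correlation zero otherwise. After treatment, let $m_{1,t}\sim N(\sqrt q,q)$ in both. The effects are $-1/6$ and $-1/3$.

(d) In the first design, $w^*=(0,1)$, $m_1\sim N(0,q)$ and $m_2=0$. In the second, $w^*=(1,0)$, $m_1=0$ and $m_2\sim N(0,q)$. In both, the pre-treatment outcomes are independent standard normals. After treatment, add $\sqrt q$ to $m_{1,t}$ in both designs. The effects are $0$ and $-1/2$.

In each case, Assumption~\ref{asm:sampling}(iii) holds with $M\ge2$, and its other parts hold for large $M$. \qed

\end{document}
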